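# Estimation of latent variables in high-dimensional factor copula models with strong Gaussian residual dependence

Claude

*Autonomous unpublished manuscript*

**Abstract** Consistency results for proxies of latent variables in $D$-dimensional factor copula models assume that the residual dependence is weak. It is shown that whether this assumption is needed depends on the linking copulas. The links are taken to be known, regular and real-analytic, and to come from a compact super-population. The residual copula is Gaussian, with a known correlation matrix whose smallest eigenvalue is bounded away from 0 and whose largest eigenvalue is unrestricted. A necessary and sufficient condition on the links is obtained for consistent estimation under all such residual dependence, and when it holds the rate is $D^{-1/2}$. Gaussian links fail the condition. Frank, Clayton, Gumbel, BB1 and Student t links satisfy it in 1-factor and oblique factor models, and in bi-factor models whose parameters fill an open set. For 1-factor models with these links (with continuously distributed t correlations), a second proxy is consistent on any given compact range of the latent variable. It uses one observation vector, and of the residual copula it needs only a lower bound on the variance of an independent Gaussian component.

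## 1 Introduction

In the factor copula models of [11, 12], each observed variable is tied to a few latent variables by bivariate linking copulas. When the number $D$ of observed variables is large, the latent variables can be estimated by proxies [4, 13]. Models that allow dependence conditional on the latent variables are discussed in [13, 19].

Fan and Joe [5] prove that conditional expectation proxies tolerate weak residual dependence. Their theorem for copulas gives consistency, without a rate, in the 1-factor model with a Gaussian residual copula. It requires bounded absolute row sums for the residual correlation matrix $\boldsymbol\Gamma$ and for $\boldsymbol\Gamma^{-1}$. They study the bi-factor copula model by simulation. Comparable restrictions are the bounded eigenvalues of approximate factor models [1, 2] and essential independence in item response theory [18]. Recent theory for nonlinear latent variable models with a block structure is in [3].

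In a linear Gaussian model some such restriction is unavoidable, because a common factor among the residuals can imitate the latent variable. This article asks whether the same is true of copula models: *for which linking copulas is weak residual dependence needed?*

We keep only a lower bound on the eigenvalues of $\boldsymbol\Gamma$, so the residuals may contain any number of strong common factors. Throughout, the links are known and satisfy Assumption 1 below. The results are as follows.

1. A Gaussian residual copula can remove only the Fisher information in the part of each score function that is linear in the residual normal score. The resulting lower bound is attained to first order (Theorem 1).
2. With $\boldsymbol\Gamma$ known, the latent variables can be estimated under all such residual copulas if and only if they are determined by the slopes of the normal score transforms. The rate is then $D^{-1/2}$ (Theorem 2). For five standard non-Gaussian families, this holds whenever estimation is possible under conditional independence (Corollary 1).
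3. Given the lower bound on its eigenvalues, $\boldsymbol\Gamma$ can be estimated from replicates (Theorem 3). In 1-factor models with the standard families it can be dispensed with, for a latent value in a given compact interval and with a mild restriction on t links (Theorem 4).

The mechanism has an analogue in spatial statistics, where one realization of a Gaussian field on a bounded domain can determine its scale but not its mean [17]. Information matrices for the margins of a Gaussian copula appear in [8, 16], where the dimension is fixed and the margins are nuisance parameters. Our proofs also use Fiedler's inequality [6], Hellinger processes [10], bounds on square roots of likelihood ratios as in [9], and the argument behind Hardy's uncertainty principle [7].

Sections 2 and 3 define the models and the proxies. Section 4 treats a known model and Section 5 treats unknown residual dependence. Section 6 concludes, and the proofs are in Section 7. We write $\Phi$ and $\phi$ for the standard normal cdf and density, and $\preceq$ for the positive semidefinite order.

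## 2 Factor copula models with residual dependence

**Definition 1.** (Factor copula model with residual dependence). The latent vector $V$ has a continuous positive density $c_V$ on $(0,1)^p$. Given $V=v$, the observed variable $U_j\in(0,1)$ has cdf $F_{\theta_j}(\cdot|v)$ and density $f_{\theta_j}(\cdot|v)$. The *normal score transform* and its *slope* are
$$T_\theta(u,v)=\Phi^{-1}\{F_\theta(u|v)\},\qquad s_\theta(u,v)=\partial T_\theta(u,v)/\partial u .$$
The residual normal scores are $Z_j=T_{\theta_j}(U_j,V)$. The residual copula is the conditional law of $(\Phi(Z_1),\dots,\Phi(Z_D))$ given $V$. It is Gaussian with correlation matrix $\boldsymbol\Gamma$ if $\boldsymbol Z\sim\mathcal N(\boldsymbol 0,\boldsymbol\Gamma)$ independently of $V$.

Let $C(u|v)$ denote the conditional cdf of a linking copula. Then $F_\theta(u|v)$ equals $C(u|v)$ in the 1-factor model. For a variable in group $g$, it equals $C(u|v_g)$ in the oblique factor model and $C^{\rm loc}\{C^{\rm glob}(u|v_0)\,|\,v_g\}$ in the bi-factor model. The index $\theta$ records the group, the copula families and their parameters.

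**Assumption 1**

(i) The $\theta_j$ lie in a compact metric space $\Theta$, and their empirical distribution converges weakly to a law $\pi$ with support $\Theta$.

(ii) $F_\theta$ is real-analytic in $(u,v)$ and $f_\theta>0$. The function $F_\theta$ and its partial derivatives in $(u,v)$ are jointly continuous in $(\theta,u,v)$.

(iii) $\int|\nabla_v\log f_\theta(u|v)|^2f_\theta(u|v)\,du$ is bounded for $\theta\in\Theta$ and $v$ in any compact subset of $(0,1)^p$.

Part (i) holds almost surely when links are sampled independently from a compact super-population, as in [4, 5]. It also allows identical links.

**Definition 2.** (Standard links). The standard families are the following.

- Frank, with $\delta>0$:
$$\operatorname{logit}C(u|v)=\log\frac{1-e^{-\delta u}}{e^{-\delta u}-e^{-\delta}}-\delta v. \tag{1}$$
- Gumbel, BB1 and Clayton:
$$C(u|v)=\chi(x+y)/\chi(y),\qquad \chi=-\psi',\quad x=\psi^{-1}(u),\quad y=\psi^{-1}(v). \tag{2}$$
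Here $\psi(x)=\exp(-x^\alpha)$ for Gumbel and $\psi(x)=(1+x^\alpha)^{-1/\delta}$ for BB1, with $0<\alpha<1$ and $\delta>0$. Clayton is the second form with $\alpha=1$.
- Student t, with $\nu>0$ fixed, $0<\rho<1$, and $t_\nu$ the Student cdf:
$$C(u|v)=t_{\nu+1}\Big(\frac{t_\nu^{-1}(u)-\rho y_v}{\varsigma_v}\Big),\qquad y_v=t_\nu^{-1}(v),\quad \varsigma_v^2=\frac{(1-\rho^2)(\nu+y_v^2)}{\nu+1}. \tag{3}$$

A 1-factor, oblique factor or bi-factor model has *standard links* if Assumption 1(i) holds, every group occurs in $\Theta$, and $\Theta$ is a finite disjoint union of pieces. On each piece, the group and the standard families are fixed, and the parameters range over a compact subset of the above ranges.

These families include all the links in the simulations of [5].

For $0<\kappa<1$, let $\mathcal C_D(\kappa)$ be the set of $D\times D$ correlation matrices whose eigenvalues are all at least $\kappa$. The matrices allowed in [5] lie in such a set. So does the equicorrelation matrix with correlation $1-\kappa$.

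## 3 Proxies for the latent variables

With a Gaussian residual copula, the law $P_v$ of $\boldsymbol U=(U_1,\dots,U_D)$ given $V=v$ has density
$$p_v(\boldsymbol u)=\phi_{\boldsymbol\Gamma}\{T_{\theta_1}(u_1,v),\dots,T_{\theta_D}(u_D,v)\}\prod_{j=1}^Ds_{\theta_j}(u_j,v), \tag{4}$$
where $\phi_{\boldsymbol\Gamma}$ is the $\mathcal N(\boldsymbol 0,\boldsymbol\Gamma)$ density.

The *conditional median proxy* $\widehat V_D$ is the vector of coordinatewise medians of the density proportional to $c_V(v)p_v(\boldsymbol U)$. In the 1-factor model with $\boldsymbol\Gamma=\boldsymbol I_D$, the mean of this density is the proxy of [4, 5]. With the median, a rate can be obtained without conditions near the boundary of $(0,1)^p$.

The second proxy is for $p=1$ and does not use $\boldsymbol\Gamma$. For a candidate value $w$, let $\mu_{D,w}$ be the empirical distribution of the pairs $(\theta_j,T_{\theta_j}(U_j,w))$, $j\le D$. Let $\mathcal M_\kappa$ be the set of laws of $(\theta,Y+\sqrt\kappa X)$, where $(\theta,Y)$ has any law on $\Theta\times\mathbb R$ and $X$ is an independent standard normal variable. Metrize weak convergence by
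$$d(\mu,\mu')=\sum_{k\ge1}2^{-k}\Big|\int g_k\,d\mu-\int g_k\,d\mu'\Big|,$$
where $(g_k)$ is a convergence-determining sequence of continuous functions bounded by 1. For a compact interval $K\subset(0,1)$, the *minimum distance proxy* $\check V_D$ is the smallest minimizer of $d(\mu_{D,w},\mathcal M_\kappa)$ over $w\in K$.

## 4 Consistency of proxies: model known

### 4.1 Information that residual dependence cannot remove

Condition on $V=v$ and let $S_j=\nabla_v\log f_{\theta_j}(U_j|v)$. Let $a_j=\operatorname{Cov}(S_j,Z_j)$, let $\boldsymbol A$ be the $D\times p$ matrix with rows $a_j^\top$, and put
$$\boldsymbol J=\sum_{j=1}^D\operatorname{Var}(S_j-a_jZ_j).$$
The matrices $\boldsymbol A$ and $\boldsymbol J$ depend only on $v$ and the links. Let $\mathcal I(v;\boldsymbol\Gamma)$ be the Fisher information for $v$ in (4).

**Theorem 1.** *(Worst-case information). Under Assumption 1, for every correlation matrix $\boldsymbol\Gamma$ with smallest eigenvalue $\lambda>0$,*
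$$\boldsymbol J+\boldsymbol A^\top\boldsymbol\Gamma^{-1}\boldsymbol A\ \preceq\ \mathcal I(v;\boldsymbol\Gamma)\ \preceq\ \lambda^{-1}\boldsymbol J+\boldsymbol A^\top\boldsymbol\Gamma^{-1}\boldsymbol A. \tag{5}$$
*For each $v$ there are correlation matrices $\boldsymbol\Gamma_D$, with smallest eigenvalue tending to 1, for which $\mathcal I(v;\boldsymbol\Gamma_D)=\boldsymbol J+O(D^{1/2})$.*

*Proof.* See Section 7.1.

*Remark 1.* For Gaussian links, $S_j$ is linear in $Z_j$ and $\boldsymbol J=\boldsymbol 0$. For a Frank link, (1) gives $S_j=\delta_j\{2\Phi(Z_j)-1\}$. This has variance $\delta_j^2/3$, and it contributes $\delta_j^2(1/3-1/\pi)$ to $\boldsymbol J$. Hence about 4.5% of the information survives every Gaussian residual copula.

### 4.2 A necessary and sufficient condition

Call $w\ne v$ a *partner* of $v$ if $s_\theta(\cdot,w)=s_\theta(\cdot,v)$ for all $\theta\in\Theta$. Equivalently, replacing $v$ by $w$ only adds a constant to each normal score transform.

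**Condition 1** *Almost every $v\in(0,1)^p$ has no partner.*

Probabilities in the next theorem refer to the joint law of $(V,\boldsymbol U)$.

**Theorem 2.** *(Estimation under strong residual dependence). Suppose that Assumption 1 holds and that the residual copula is Gaussian with known matrix $\boldsymbol\Gamma_D$. For any $\kappa\in(0,1)$, the following are equivalent.*

*(a) Condition 1 holds.*

*(b) For every sequence $\boldsymbol\Gamma_D\in\mathcal C_D(\kappa)$, $\ \widehat V_D-V=O_p(D^{-1/2})$.*

*(c) For every sequence $\boldsymbol\Gamma_D\in\mathcal C_D(\kappa)$, some estimator of $V$ is consistent.*

*In that case $\mathrm E(V|\boldsymbol U)$ is also consistent, and*
$$\lim_{M\to\infty}\ \limsup_{D\to\infty}\ \sup_{\boldsymbol\Gamma\in\mathcal C_D(\kappa)}\Pr\big(|\widehat V_D-V|>MD^{-1/2}\big)=0. \tag{6}$$
*No estimator has error $o_p(D^{-1/2})$ under any such sequence.*

*Proof.* See Section 7.2.

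For Gaussian links the slope does not depend on $v$, so Condition 1 fails. The standard links behave differently.

**Corollary 1.** *(Standard links). A model with standard links satisfies Assumption 1. It satisfies Condition 1 if and only if $V$ can be consistently estimated under conditional independence. This is the case for every 1-factor or oblique factor model. It is also the case for a bi-factor model if each group has a piece of $\Theta$ with non-empty interior in the joint parameter space of its two links.*

*Proof.* See Section 7.3.

*Remark 2.* The proxy has to be changed for these results to hold. Take identical Frank links and $Z_j=\sqrt\gamma\,Y+\sqrt{1-\gamma}\,X_j$, where $0<\gamma<1$ and $Y,X_1,X_2,\dots$ are independent standard normal. The average log-likelihood that ignores residual dependence is concave and has bounded second derivative. Its derivative at $V$ tends to $\delta\{2\Phi(Y\sqrt{\gamma/(2-\gamma)})-1\}$, which is almost surely non-zero. The corresponding conditional distribution of the latent variable therefore concentrates on one side of $V$, at a positive distance, and the proxy of [4, 5] is inconsistent.

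## 5 Consistency of proxies: residual dependence unknown

### 5.1 Correlation matrix estimated from replicates

Suppose that $N$ further independent copies of $\boldsymbol U$ are available, and let $n=\min(D,\lfloor\sqrt N\rfloor)$. For $j<k\le n$, choose $\gamma_{jk}\in[\kappa-1,1-\kappa]$ to bring the model value of $\Pr(U_j\le\frac12,U_k\le\frac12)$ closest to its sample frequency. Project the resulting symmetric matrix with unit diagonal onto $\mathcal C_n(\kappa)$ in the Frobenius norm, and call the result $\widehat{\boldsymbol\Gamma}$.

**Theorem 3.** *(Estimated correlation matrix). Suppose that Assumption 1 and Condition 1 hold, and that the residual copula is Gaussian with $\boldsymbol\Gamma_D\in\mathcal C_D(\kappa)$ for a known $\kappa$. As $D,N\to\infty$, the conditional median proxy computed from $U_1,\dots,U_n$ and $\widehat{\boldsymbol\Gamma}$ has error $O_p(D^{-1/2}+N^{-1/4})$.*

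*Proof.* See Section 7.4.

### 5.2 One observation vector

Say that the residual copula has *nugget* $\kappa$ if, given $V=v$,
$$\boldsymbol Z\overset{d}{=}\boldsymbol Y+\sqrt\kappa\,\boldsymbol X,\qquad \boldsymbol X\sim\mathcal N(\boldsymbol 0,\boldsymbol I_D)\ \text{independent of }\boldsymbol Y.$$
The copula of $\boldsymbol Y$ is arbitrary and may depend on $v$. Every Gaussian copula with matrix in $\mathcal C_D(\kappa)$ has nugget $\kappa$.

**Theorem 4.** *(Unknown residual copula). Consider a 1-factor model with standard links, and suppose that $\pi$ has no atom at a Student t link. Fix $\kappa\in(0,1)$ and a compact interval $K\subset(0,1)$. For every $v\in K$ and $\epsilon>0$,*
$$\sup\ \Pr\big(|\check V_D-v|\ge\epsilon\ \big|\ V=v\big)\to0\quad\text{as }D\to\infty,$$
*where the supremum is over all residual copulas with nugget $\kappa$.*

*Proof.* See Section 7.5.

*Remark 3.* Some restriction on the form of the residual copula is necessary. For Frank links, (1) shows that observing $U_j$ amounts to observing $\delta_jV+L_j$, where $L_j$ is standard logistic.

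With probability $\epsilon=\frac12\exp(-\sup_j\delta_j)$, let $L_j=\delta_jV'+L_j'$, where $V'$ is uniform, the $L_j'$ are logistic, and all these variables and $V$ are independent. The density of $\delta_jV'+L_j'$ is at most $e^{\delta_j}$ times the logistic density. So on the complementary event the $L_j$ can be drawn independently in a way that restores logistic margins.

On the first event the data involve $V$ only through $V+V'$. Every estimator therefore has mean squared error at least $\epsilon\,\mathrm E\operatorname{Var}(V|V+V')=\epsilon/24$.

## 6 Conclusion

Linear Gaussian models are often used to guess the conditions needed in factor copula models. For residual dependence they are an exceptional case. A Gaussian residual copula can conceal a shift of the normal scores. When its eigenvalues are bounded away from 0, it cannot conceal a change in their slopes, and the standard non-Gaussian links produce such changes. Remark 1 shows that the cost in the constant can still be large.

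Three questions are not settled here. The links are assumed known, so their joint estimation with a strong $\boldsymbol\Gamma$ remains to be studied. Theorem 4 gives no rate. The term $N^{-1/4}$ in Theorem 3 is not claimed to be optimal.

## 7 Proofs

### 7.1 Proof of Theorem 1

Fix a unit vector $\boldsymbol e\in\mathbb R^p$. Define $\xi_j(z)=\boldsymbol e^\top\nabla_vT_{\theta_j}(u,v)$, where $u$ solves $T_{\theta_j}(u,v)=z$. Then $\boldsymbol e^\top\nabla_v\log s_{\theta_j}=\xi_j'(z)$.

Assumption 1(iii) permits differentiation under the integral sign. Hence $\mathrm ES_j=0$ and
$$\phi(z)\xi_j(z)=\boldsymbol e^\top\nabla_vF_{\theta_j}(u|v)=\mathrm E\big[\boldsymbol e^\top S_j\,1\{Z_j\le z\}\big].$$
Expand $\boldsymbol e^\top S_j=\sum_{n\ge1}b_{jn}H_n(Z_j)$ in orthonormal Hermite polynomials. Since $(H_{n-1}\phi)'=-\sqrt n\,H_n\phi$,
$$\xi_j=-\sum_{n\ge1}n^{-1/2}b_{jn}H_{n-1},\qquad \mathrm E\,\xi_j'(Z_j)^2=\sum_{n\ge1}\frac{n-1}{n}\,b_{jn}^2<\infty .$$

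Write $\boldsymbol\xi=(\xi_j(Z_j))_j$. The score of (4) in direction $\boldsymbol e$ is $\sum_j\xi_j'(Z_j)-\boldsymbol\xi^\top\boldsymbol\Gamma^{-1}\boldsymbol Z$. Let $\boldsymbol Z=\boldsymbol L\boldsymbol X$ with $\boldsymbol X$ standard normal, and let $\boldsymbol y(\boldsymbol X)=\boldsymbol L^{-1}\boldsymbol\xi$. The score then equals $\operatorname{div}\boldsymbol y-\boldsymbol X^\top\boldsymbol y$.

For a vector field that is square integrable together with its derivative, Gaussian integration by parts [15, Section 1.3] gives
$$\mathrm E(\operatorname{div}\boldsymbol y-\boldsymbol X^\top\boldsymbol y)^2=\mathrm E|\boldsymbol y|^2+\mathrm E\operatorname{tr}\{(\nabla\boldsymbol y)^2\}.$$
Here $\nabla\boldsymbol y=\boldsymbol L^{-1}\operatorname{diag}(\xi_j')\boldsymbol L$, so the trace is $\sum_j\xi_j'^2$. Also $\mathrm E\,H_m(Z_j)H_n(Z_k)=1\{m=n\}\gamma_{jk}^n$. With $\boldsymbol b_n=(b_{jn})_j$, and $\circ$ for entrywise products and powers, we obtain
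$$\boldsymbol e^\top\mathcal I(v;\boldsymbol\Gamma)\boldsymbol e=\boldsymbol b_1^\top\boldsymbol\Gamma^{-1}\boldsymbol b_1+\sum_{n\ge2}\frac1n\,\boldsymbol b_n^\top\big\{(n-1)\boldsymbol I_D+\boldsymbol\Gamma^{-1}\circ\boldsymbol\Gamma^{\circ(n-1)}\big\}\boldsymbol b_n .$$

Fiedler's inequality [6] states that $\boldsymbol\Gamma^{-1}\circ\boldsymbol\Gamma\succeq\boldsymbol I_D$ for positive definite $\boldsymbol\Gamma$. By the Schur product theorem, entrywise multiplication by a correlation matrix preserves the order $\preceq$, and it fixes $\boldsymbol I_D$. Therefore
$$\boldsymbol I_D\preceq\boldsymbol\Gamma^{-1}\circ\boldsymbol\Gamma^{\circ(n-1)}\preceq\lambda^{-1}\boldsymbol I_D,\qquad n\ge2.$$
Since $\boldsymbol b_1=\boldsymbol A\boldsymbol e$, $\sum_{n\ge2}|\boldsymbol b_n|^2=\boldsymbol e^\top\boldsymbol J\boldsymbol e$ and $\lambda\le1$, this proves (5).

For the last claim, let $\epsilon=D^{-1/2}$ and, for large $D$, take
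$$\boldsymbol\Gamma_D=\epsilon\boldsymbol A\boldsymbol A^\top+\operatorname{diag}(1-\epsilon|a_j|^2).$$
The $a_j$ are bounded, so $\lambda\ge1-O(\epsilon)$. Moreover $\boldsymbol A^\top\boldsymbol\Gamma_D^{-1}\boldsymbol A\preceq\epsilon^{-1}\boldsymbol I_p$ and $\boldsymbol J=O(D)$. The claim follows from (5). □

### 7.2 Proof of Theorem 2

Call $v$ *regular* if it has no partner and if, for every unit vector $\boldsymbol e$, there are $\theta$ and $u$ with $\boldsymbol e^\top\nabla_vs_\theta(u,v)\ne0$. Lemma 1 below shows that under (a) almost every $v$ is regular.

Steps A to C prove that (a) implies (b). Clearly (b) implies (c), and Step D proves that (c) implies (a). For Steps A to C, fix a sequence $\boldsymbol\Gamma_D\in\mathcal C_D(\kappa)$ and a compact cube $K\subset(0,1)^p$.

**Step A: a bound on the Hellinger affinity.** Fix $v\in K$. Write $w=v+r\boldsymbol e$, with $(r,\boldsymbol e)$ in the compact set
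$$K_v=\{(r,\boldsymbol e): r\ge0,\ |\boldsymbol e|=1,\ v+r\boldsymbol e\in K\}.$$
With $u$ defined by $T_\theta(u,v)=z$, put $h_\theta(z)=T_\theta(u,w)$. Then $h_\theta'(z)=1+r\,q_\theta(z;r,\boldsymbol e)$, where
$$q_\theta(z;r,\boldsymbol e)=\frac1{s_\theta(u,v)}\int_0^1\boldsymbol e^\top\nabla_vs_\theta(u,v+tr\boldsymbol e)\,dt .$$
This function is jointly continuous, including at $r=0$, and it is analytic in $z$. For $m\in\mathbb R$ and $\sigma>0$, define
$$\Psi(\theta,m,\sigma;r,\boldsymbol e)=\min\Big\{1,\ \max_{|x|\le1}\Big|\int_0^xq_\theta(m+\sigma t;r,\boldsymbol e)\,dt\Big|\Big\}.$$
The function $\Psi$ is continuous. By analyticity, it vanishes if and only if $q_\theta(\cdot;r,\boldsymbol e)\equiv0$.

Regard $Z_j=T_{\theta_j}(U_j,v)$ as a function of the data, and condition on $U_1,\dots,U_{j-1}$. Under $P_v$, $Z_j$ is $\mathcal N(m_j,\sigma_j^2)$. Under $P_w$, $h_{\theta_j}(Z_j)$ is $\mathcal N(\tilde m_j,\sigma_j^2)$. The key point is that the two conditional variances are equal, because they depend only on $\boldsymbol\Gamma_D$. They lie in $[\kappa,1]$.

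The conditional cdf of $(Z_j-m_j)/\sigma_j$ is therefore $\Phi(x)$ under $P_v$. Under $P_w$ it is $\Phi\{x+\Delta(x)\}$, where
$$\Delta(x)=\frac{h_{\theta_j}(m_j)-\tilde m_j}{\sigma_j}+r\int_0^xq_{\theta_j}(m_j+\sigma_jt;r,\boldsymbol e)\,dt .$$
Let $\Psi_j=\Psi(\theta_j,m_j,\sigma_j;r,\boldsymbol e)$. Whatever the value of $\Delta(0)$, some $x\in[-1,1]$ has $|\Delta(x)|\ge r\Psi_j/2$. So the total variation distance between the two conditional laws is at least $\phi(2)\min(1,r\Psi_j/2)$.

Let $\varrho_j$ be their Hellinger affinity. The squared total variation distance is at most $2(1-\varrho_j)$, and $r\le\sqrt p$. Hence
$$1-\varrho_j\ge c_0r^2\Psi_j^2,\qquad c_0=\phi(2)^2/(8p).$$
Each $\varrho_j$ depends only on $U_1,\dots,U_{j-1}$. Successive conditioning shows that $(p_w/p_v)^{1/2}/\prod_j\varrho_j$ has mean 1 under $P_v$. Define
$$\mathcal A_\eta(v)=\Big\{\boldsymbol u:\ \min_{(r,\boldsymbol e)\in K_v}D^{-1}\sum_{j=1}^D\Psi_j^2\ge\eta\Big\}.$$
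On this set, $\prod_j\varrho_j\le\exp(-c_0\eta Dr^2)$. Consequently
$$\int_{\mathcal A_\eta(v)}\sqrt{p_vp_w}\ \le\ \exp(-c_0\eta D|w-v|^2),\qquad v,w\in K. \tag{7}$$

**Step B: the probability of $\mathcal A_\eta(v)$.** Let $v\in K$ be regular, and put $\Psi_0(\theta;r,\boldsymbol e)=\Psi(\theta,0,1;r,\boldsymbol e)$. For each $(r,\boldsymbol e)\in K_v$, regularity gives a $\theta$ with $\Psi_0>0$. Since $\pi$ has full support and $K_v$ is compact, there is $\beta>0$ such that $\int\Psi_0\,d\pi\ge3\beta$ on $K_v$.

By uniform continuity, the averages $D^{-1}\sum_j\Psi_0(\theta_j;r,\boldsymbol e)$ converge to this integral uniformly on $K_v$. So for large $D$ and every $(r,\boldsymbol e)$, at least $\beta D$ indices satisfy $\Psi_0(\theta_j;r,\boldsymbol e)\ge\beta$.

Fix $R>0$. On the compact set where $\Psi_0\ge\beta$, $|m|\le R$ and $\sqrt\kappa\le\sigma\le1$, the function $\Psi$ has a positive minimum $\Psi_R^*$. Under $P_v$ we have $\mathrm Em_j^2\le1$. By Markov's inequality, with probability at least $1-2/(\beta R^2)$, at most $\beta D/2$ indices have $|m_j|>R$. This needs no control on the dependence among the $m_j$.

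On that event, $\boldsymbol U\in\mathcal A_\eta(v)$ for $\eta=\beta(\Psi_R^*)^2/2$. As $R$ is arbitrary,
$$\lim_{\eta\downarrow0}\limsup_{D\to\infty}P_v\{\boldsymbol U\notin\mathcal A_\eta(v)\}=0.$$
Fatou's lemma and dominated convergence then give
$$\lim_{\eta\downarrow0}\ \limsup_{D\to\infty}\ \Pr\{V\in K,\ \boldsymbol U\notin\mathcal A_\eta(V)\}=0. \tag{8}$$

**Step C: concentration of the conditional distribution.** In this step, constants depend only on the model, $K$ and $\kappa$. By (5), $\mathcal I(v;\boldsymbol\Gamma_D)\preceq\kappa^{-1}\sum_j\operatorname{Var}S_j$. Integrating along a segment and using the Cauchy–Schwarz inequality gives
$$\int|p_w-p_v|\le C\sqrt D\,|w-v| \tag{9}$$
on a cube slightly larger than $K$.

Let $\bar p=\int c_V(w)p_w\,dw$. For $v\in K$ and $\epsilon>0$, let $p^*$ be the average of $p_w$ over the ball of radius $\epsilon D^{-1/2}$ about $v$. For large $D$, (9) gives $P_v(p^*<p_v/2)\le2C\epsilon$. Also $\bar p\ge2c\,\epsilon^pD^{-p/2}p^*$ for some $c>0$. So the set
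$$\mathcal B(v)=\{\boldsymbol u:\ \bar p(\boldsymbol u)\ge c\,\epsilon^pD^{-p/2}p_v(\boldsymbol u)\}$$
has $P_v$-probability at least $1-2C\epsilon$.

Let $W$ be a conditionally independent copy of $V$ given $\boldsymbol U$. Then $(W,\boldsymbol U)$ has the same law as $(V,\boldsymbol U)$, and $(V,W,\boldsymbol U)$ has density $c_V(v)c_V(w)p_vp_w/\bar p$. On $\mathcal B(v)\cap\mathcal B(w)$,
$$p_vp_w/\bar p\le c^{-1}\epsilon^{-p}D^{p/2}\sqrt{p_vp_w}.$$
Applying (7) and substituting $x=\sqrt D(w-v)$, we get
$$\begin{aligned}\Pr(|V-W|>MD^{-1/2})\le{}&2\Pr(V\notin K)+4C\epsilon+\Pr\{V\in K,\ \boldsymbol U\notin\mathcal A_\eta(V)\}\\&+C'\epsilon^{-p}\int_{|x|>M}\exp(-c_0\eta|x|^2)\,dx .\end{aligned}$$
Choose $K$, then $\epsilon$, then $\eta$ by (8), and finally $M$. This shows that $V-W=O_p(D^{-1/2})$.

For each coordinate $i$, the definition of a median gives
$$\Pr(|V_i-\widehat V_{D,i}|>t)\le2\Pr(|V_i-W_i|>t),$$
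which proves (b). Also $\mathrm E|V-\mathrm E(V|\boldsymbol U)|^2=\frac12\mathrm E|V-W|^2\to0$. If (6) failed, a diagonal choice of matrices would give a sequence that violates (b).

**Step D: necessity.** Suppose that (a) fails. Take $E$ and $\tau$ from Lemma 1(ii), and a compact cube $K\supset E\cup\tau(E)$.

Let $\mathcal H$ be the $L^2$ Sobolev space of order $p$ on $K$. By the Sobolev embedding theorem, evaluation at $v\in K$ is represented by an element $k_v\in\mathcal H$ of uniformly bounded norm. The functions $\omega_j=T_{\theta_j}(\frac12,\cdot)$ are bounded in $\mathcal H$ by Assumption 1(ii). Choose $\epsilon>0$ with $\epsilon\|\omega_j\|^2\le1-\kappa$ for all $j$, and set
$$\gamma_{jj}=1,\qquad \gamma_{jk}=\epsilon\langle\omega_j,\omega_k\rangle\quad(j\ne k).$$
Then $\boldsymbol\Gamma_D\in\mathcal C_D(\kappa)$.

Let $v\in E$. Because $\tau(v)$ is a partner of $v$, the difference $T_{\theta_j}(\cdot,\tau(v))-T_{\theta_j}(\cdot,v)$ is the constant $d_j=\langle\omega_j,k_{\tau(v)}-k_v\rangle$. In the coordinates $T_{\theta_j}(U_j,v)$, the laws $P_v$ and $P_{\tau(v)}$ are thus $\mathcal N(\boldsymbol 0,\boldsymbol\Gamma_D)$ and $\mathcal N(-\boldsymbol d,\boldsymbol\Gamma_D)$. For all $\boldsymbol x\in\mathbb R^D$,
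$$(\boldsymbol x^\top\boldsymbol d)^2\le\Big\|\sum_jx_j\omega_j\Big\|^2\|k_{\tau(v)}-k_v\|^2\le C\epsilon^{-1}\,\boldsymbol x^\top\boldsymbol\Gamma_D\boldsymbol x .$$
Hence $\boldsymbol d^\top\boldsymbol\Gamma_D^{-1}\boldsymbol d\le C/\epsilon$. It follows that $\int\min(p_v,p_{\tau(v)})\ge c>0$ for all $D$ and all $v\in E$.

Let $t=\frac12\min_E|\tau(v)-v|>0$. For any estimator, the probabilities of an error of at least $t$ under $P_v$ and under $P_{\tau(v)}$ sum to at least $c$. Integrate over $E$ and change variables in the second term. The unconditional probability of such an error is then bounded away from 0, so (c) fails.

The final claim of the theorem follows from the same two-point argument, with $\tau(v)=v+\epsilon D^{-1/2}\boldsymbol e$ for a small fixed $\epsilon$, and (9). □

**Lemma 1.** *(i) Under Condition 1, almost every $v$ is regular. (ii) If Condition 1 fails, there are a compact set $E$ of positive measure and a diffeomorphism $\tau$, defined near $E$, such that $\tau(v)$ is a partner of $v$ for every $v\in E$.*

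*Proof.* Let $k$ be the largest dimension, over $v$, of the span of the gradients $\nabla_vs_\theta(u,v)$ as $\theta$ and $u$ vary. Choose $k$ of the functions $s_\theta(u,\cdot)$ with independent gradients at some point, and collect them in a map $\Lambda$. By analyticity, $\Lambda$ has rank $k$ outside a relatively closed null set $\Sigma$.

Suppose that $k<p$. Near a point outside $\Sigma$, complete $\Lambda$ to coordinates $(\Lambda,t)$ ranging over a box. By the maximality of $k$, no slope depends on $t$. So Condition 1 fails, and a small translation in $t$ gives (ii).

Suppose that $k=p$. Then every $v\notin\Sigma$ satisfies the derivative requirement for regularity, which proves (i). The set $\Lambda(\Sigma)$ is null. So is $\Lambda^{-1}(\Lambda(\Sigma))$, because $\Lambda$ is a local diffeomorphism outside $\Sigma$. Thus for almost every $v$, both $v$ and all its partners lie outside $\Sigma$.

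Cover the complement of $\Sigma$ by countably many open sets $O_i$ on which $\Lambda$ is a diffeomorphism. A partner in $O_l$ of a point $v\in O_i$ must equal $(\Lambda|_{O_l})^{-1}\Lambda(v)$. If Condition 1 fails, one of these countably many maps produces partners on a Borel set of positive measure. Take $E$ to be a compact subset of positive measure. □

### 7.3 Proof of Corollary 1

Assumption 1(ii) is evident from (1)–(3). Lemma 2(i) below shows that the scores are bounded for $v$ in compact sets. For the bi-factor model this follows from the chain rule, because a bounded score for the global link gives
$$|\partial C^{\rm glob}/\partial v_0|\le \text{const}\cdot\min(C^{\rm glob},1-C^{\rm glob}).$$
So Assumption 1(iii) holds.

Let $w$ be a partner of $v$, so that $T_\theta(\cdot,w)=T_\theta(\cdot,v)+b$ for a constant $b$ depending on $\theta$. The property in Lemma 2(ii) is preserved under composition. Hence $\{1-F_\theta(u|w)\}/\{1-F_\theta(u|v)\}$ has a finite positive limit as $u\to1$. For $b\ne0$, the ratio $\{1-\Phi(z+b)\}/\{1-\Phi(z)\}$ tends to $0$ or $\infty$. Therefore $b=0$, and
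$$F_\theta(\cdot|w)=F_\theta(\cdot|v)\quad\text{for all }\theta\in\Theta. \tag{10}$$

If Condition 1 fails, (10) gives $p_{\tau(v)}=p_v$ on $E$. The argument in Step D then rules out consistency under conditional independence. If Condition 1 holds, Theorem 2 applies with $\boldsymbol\Gamma_D=\boldsymbol I_D$. This proves the equivalence.

In 1-factor and oblique factor models, (10) and Lemma 2(iii) give $w=v$, so there are no partners.

In the bi-factor case, fix a group $g$. The identity (10) holds on an open set of parameters. By analyticity it holds for all parameters of the two families. Let the local link tend to the independence copula, or let $\rho\to0$ if it is a t copula. In the limit, $C^{\rm loc}(x|\cdot)=\frac12$ if and only if $x=\frac12$. So $C^{\rm glob}(\cdot|v_0)$ and $C^{\rm glob}(\cdot|w_0)$ have the same median, and $v_0=w_0$ by Lemma 2(iii). Then (10) and Lemma 2(iii), at the original parameters, give $v_g=w_g$. □

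**Lemma 2.** *A standard link with density $c$ has the following properties.*

*(i) $\partial_v\log c$ and $u(1-u)\,\partial_u\log c$ are bounded for $u\in(0,1)$, with $v$ and the parameters in compact sets.*

*(ii) For some $a>0$ not depending on $v$, $\{1-C(u|v)\}/(1-u)^a$ has a finite positive limit as $u\to1$.*

*(iii) The median of $C(\cdot|v)$ is strictly increasing in $v$.*

*Proof.* The Frank density is smooth and positive on the closed square. This gives (i), and (ii) with $a=1$. Part (iii) follows from (1).

For (3), the location and scale scores of a Student density are bounded. With $x=t_\nu^{-1}(u)$, we have $\partial_x\log c=O\{(1+|x|)^{-1}\}$ and $u(1-u)\,dx/du=O(1+|x|)$. This gives (i). Part (ii) holds with $a=(\nu+1)/\nu$, and the median is $t_\nu(\rho y_v)$.

For (2), let $\ell=-\chi'/\chi$. For the two forms of $\psi$,
$$\ell(x)=\frac{1-\alpha}x+\alpha x^{\alpha-1},\qquad \ell(x)=\frac{1-\alpha}x+\Big(1+\frac1\delta\Big)\frac{\alpha x^{\alpha-1}}{1+x^\alpha}.$$
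In both cases $\ell$ is strictly decreasing, and $\ell'/\ell=O(\ell)$ away from 0. Since $c=\ell(x+y)\chi(x+y)/\{\chi(x)\chi(y)\}$, we get $\partial_y\log c=O(1)$ and $\partial_x\log c=O\{\ell(x)\}$. Moreover
$$u(1-u)\,|dx/du|\,\ell(x)=\psi(x)\{1-\psi(x)\}\ell(x)/\chi(x)$$
is bounded as $x\to0$ and as $x\to\infty$. This proves (i). As $u\to1$, $1-C(u|v)\sim\ell(y)x$, which gives (ii) with $a=1/\alpha$. Finally, $\partial_y\log C=\ell(y)-\ell(x+y)>0$, which gives (iii). □

### 7.4 Proof of Theorem 3

Let $\Phi_2$ and $\phi_2$ be the standard bivariate normal cdf and density, and let $\omega_j=T_{\theta_j}(\frac12,\cdot)$. The probability being matched is $\mathrm E\,\Phi_2\{\omega_j(V),\omega_k(V);\gamma_{jk}\}$. Its derivative in $\gamma_{jk}$ is $\mathrm E\,\phi_2\{\omega_j(V),\omega_k(V);\gamma_{jk}\}$. The $\omega_j$ are uniformly bounded on a compact cube, so this derivative is bounded below by a positive constant, uniformly in $j$, $k$ and $|\gamma_{jk}|\le1-\kappa$.

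Each entry is therefore estimated with mean squared error $O(N^{-1})$. Let $\boldsymbol\Gamma\in\mathcal C_n(\kappa)$ be the leading block of $\boldsymbol\Gamma_D$. Projection onto the closed convex set $\mathcal C_n(\kappa)$ does not increase the error, so
$$\mathrm E\|\widehat{\boldsymbol\Gamma}-\boldsymbol\Gamma\|_F^2=O(n^2/N)=O(1).$$

Condition on the replicates. Let $P$ and $\widehat P$ be the laws of $(V,U_1,\dots,U_n)$ under $\boldsymbol\Gamma$ and $\widehat{\boldsymbol\Gamma}$. Their Kullback–Leibler divergence equals that of the two normal laws, so
$$\mathrm{KL}(P\|\widehat P)\le\|\widehat{\boldsymbol\Gamma}-\boldsymbol\Gamma\|_F^2/(2\kappa^2).$$
Let $B$ be the event that the error of the proxy exceeds $Mn^{-1/2}$. Given $\epsilon\in(0,1)$, (6) provides $M$ such that $\widehat P(B)\le\epsilon$ for all large $n$, whatever the value of $\widehat{\boldsymbol\Gamma}$. The data processing inequality gives
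$$P(B)\le\frac{\mathrm{KL}(P\|\widehat P)+\log2}{\log(1/\epsilon)}.$$
Taking expectations shows that the error is $O_p(n^{-1/2})$. □

### 7.5 Proof of Theorem 4

The set $\mathcal M_\kappa$ is weakly closed. Indeed, if the laws of $(\theta_n,Y_n+\sqrt\kappa X)$ converge, then those of $(\theta_n,Y_n)$ are tight, and we can pass to a convergent subsequence.

Condition on $V=v$. Given $\boldsymbol Y$, the $Z_j$ are independent, and the conditional mean of $\mu_{D,v}$ belongs to $\mathcal M_\kappa$. So for every residual copula with nugget $\kappa$,
$$\mathrm E\,d(\mu_{D,v},\mathcal M_\kappa)\le D^{-1/2},\qquad \mathrm E\int z^2\,d\mu_{D,v}=1 .$$

By Markov's inequality, it suffices to prove the following deterministic claim. For each $R$ there is $\eta>0$ such that, for all large $D$, no data vector and no $w\in K$ with $|w-v|\ge\epsilon$ satisfy
$$\int z^2\,d\mu_{D,v}\le R,\qquad d(\mu_{D,v},\mathcal M_\kappa)\le\eta,\qquad d(\mu_{D,w},\mathcal M_\kappa)\le\eta .$$

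Suppose that the claim fails. Then there are counterexamples with $D\to\infty$ and $\eta\to0$. By tightness, along a subsequence $w_D\to w\ne v$ and $\mu_{D,v}\to\mu\in\mathcal M_\kappa$, where $\mu$ has first margin $\pi$.

Define $h_\theta$ by $h_\theta\{T_\theta(u,v)\}=T_\theta(u,w)$. The corresponding maps for $w_D$ converge to $h_\theta$ locally uniformly in $(\theta,z)$. Hence $\mu_{D,w_D}$ converges to the image of $\mu$ under $(\theta,z)\mapsto(\theta,h_\theta(z))$, and this image also lies in $\mathcal M_\kappa$.

Now condition on $\theta$. For $\pi$-almost every $\theta$, the map $h_\theta$ carries one location mixture of $\mathcal N(0,\kappa)$ to another. This contradicts Lemma 3, whose exceptional set is $\pi$-null. □

**Lemma 3.** *Let $T$ be the normal score transform of a standard link, and let $v\ne w$. For a t link, exclude a countable set of values of $\rho$, which depends on $\nu$, $v$ and $w$. Then there are no cdfs $Q$ and $\widetilde Q$ of location mixtures of $\mathcal N(0,\kappa)$ such that*
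$$Q\{T(u,v)\}=\widetilde Q\{T(u,w)\},\qquad 0<u<1. \tag{11}$$

*Proof.* By symmetry, take $v<w$. We show that $\widetilde Q$ is unbounded on the positive imaginary axis, and that (11) would make it bounded there.

**Step A: growth of a mixture cdf.** Write $z=x+iy$. Since $|\Phi(z)|\le2\exp(y^2)$, both $Q$ and $\widetilde Q$ are entire and bounded in modulus by $2\exp(y^2/\kappa)$.

Suppose that $|\widetilde Q|\le B$ on the positive imaginary axis, with $B\ge2$. For $a>0$, the function $\widetilde Q(z)\exp(iaz^2)$ is bounded by $B$ on that axis and on the ray $y=2a\kappa x$, $x\ge0$. The sector between them has opening less than a right angle, and the function has order at most 2. By the Phragmén–Lindelöf theorem, it is bounded by $B$ in the sector.

Letting $a\downarrow0$ gives $|\widetilde Q|\le B$ in the first quadrant. The second quadrant is treated with $\exp(-iaz^2)$, and the lower half-plane by conjugation. Liouville's theorem then makes $\widetilde Q$ constant, which is impossible for a cdf.

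**Step B: analytic continuation of (11).** We use a classical fact [14, Chapter XI]: a local inverse of an entire function continues along every path that avoids the critical values and the finite asymptotic values.

The function $\Phi$ has no critical points. Its only finite asymptotic values are 0 and 1, since $\Phi(z)-1\{\operatorname{Re}z\ge0\}\sim-\phi(z)/z$ as $z\to\infty$. So $\Phi^{-1}$ continues along every path in $\mathbb C\setminus\{0,1\}$.

Let $\mathbb H$ be the closed upper half-plane with 0 and 1 removed. It is simply connected, so the continuation from $(0,1)$ is single-valued on $\mathbb H$. This continuation maps the half-line $\frac12+i(0,\infty)$ onto the positive imaginary axis, because $\Phi(iy)=\frac12+i\int_0^y\phi(it)\,dt$.

Put $e=C(u|v)$ and $\tilde e=C(u|w)$, so that (11) reads $Q\{\Phi^{-1}(e)\}=\widetilde Q\{\Phi^{-1}(\tilde e)\}$. Suppose that $e$ and $\tilde e$ can be continued together from real values along a path with two properties:

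1. $\tilde e$ stays in $\mathbb H$ and eventually runs up the half-line $\frac12+i(0,\infty)$ to infinity.
2. $e$ avoids 0 and 1, and tends to a finite limit other than 0 and 1.

By the second property, $\Phi^{-1}(e)$ stays bounded, and so does $Q\{\Phi^{-1}(e)\}$. The identity persists under continuation. By the first property, $\widetilde Q$ is then bounded on the positive imaginary axis, contrary to Step A.

**Step C: construction of the path.**

*Frank and Clayton.* From (1) and (2),
$$e^{-\beta}=1-k+k\,\tilde e^{-\beta}.$$
For Frank, $\beta=1$ and $k=\exp\{\delta(v-w)\}$. For Clayton, $\beta=\delta/(1+\delta)$ and $k=(v/w)^\delta$. In both cases $0<k<1$. Take $\tilde e=\frac12+it$, $t\ge0$. For $t>0$, the argument of $e$ lies strictly between 0 and that of $\tilde e$, so $e$ is not real. Its limit is $(1-k)^{-1/\beta}>1$.

*Student t.* From (3), $\tilde e=t_{\nu+1}(x)$ and $e=t_{\nu+1}(ax+b)$, where $a=\varsigma_w/\varsigma_v$ and $b=\rho(y_w-y_v)/\varsigma_v>0$. Take $x=it$ with $0\le t<\sqrt{\nu+1}$. The Student density has a non-integrable singularity at $i\sqrt{\nu+1}$, so $\tilde e$ runs up the whole half-line.

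The function $t_{\nu+1}$ is holomorphic in the open right half-plane, and it takes the values 0 and 1 at only countably many points there. Since $b$ is strictly increasing in $\rho$, the line with real part $b$ misses these points for all but countably many $\rho$. The second property then holds.

*Gumbel and BB1.* Let $y=\psi^{-1}(v)$, $\tilde y=\psi^{-1}(w)$ and $b=y-\tilde y>0$. In the variable $\zeta=\psi^{-1}(u)+\tilde y$,
$$\tilde e=\chi(\zeta)/\chi(\tilde y),\qquad e=\chi(\zeta+b)/\chi(y).$$
Move $\zeta$ down the real axis to a small positive value, passing below $\tilde y$ on a small semicircle. Because $\chi'<0$ on $(0,\infty)$, $\tilde e$ stays in $\mathbb H$ and $e$ avoids 0 and 1. At the end, $\tilde e$ is real and as large as we wish.

Near 0, $\chi(\zeta)$ equals $\zeta^{\alpha-1}$ times a non-vanishing holomorphic function of $\zeta^\alpha$. Hence $\tilde e^{-\alpha/(1-\alpha)}$ is a holomorphic function of $\zeta^\alpha$ with a simple zero at 0, and it can be inverted there. It follows that $\zeta$ continues along any path on which $|\tilde e|$ is large, stays small, and tends to 0 as $\tilde e\to\infty$.

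Now move $\tilde e$ along a large circular arc in $\mathbb H$ to the half-line, and then up the half-line. Meanwhile $e$ stays close to $\chi(b)/\chi(y)>1$ and converges to it. Both properties hold. □
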